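# Beyond the Backward Heat Equation: A Sharp Limit on Exactly Optimal Layers for Bounded Scalar Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A layered description of a source is exactly optimal if each of its layers lies on the Rate–Distortion (RD) curve. Under the mean squared error, the backward heat equation solution of Freirich and Weinberger provides a continuum of such layers along one diffusion, but it requires the source to have a Gaussian component. We determine how much of this property can survive for bounded scalar sources, under arbitrary Markov dynamics. If a source in $[-A,A]$ takes infinitely many values, then an exactly optimal description with final distortion $D$ has at most $\log_3(A^2/D)+12$ layers. The base $3$ is sharp: for every $n$ we construct a bounded source with a density that has $n$ optimal layers and $A^2/D=O(n^4 3^n)$. The least cost of an optimal layer in this class is therefore asymptotically $4.77$ dB of peak signal-to-noise ratio. We also prove a logarithmic upper bound for scalar Gaussian mixtures with a common variance and bounded means, past the point where the backward heat flow stops. The proof shows that the reconstruction alphabets are iterated sumsets, and combines the $3k-4$ theorem of additive combinatorics with a rigidity property of exponential sums.

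## 1 Introduction

Rate–distortion theory (Berger, 1971) gives the least rate $R(D)$ at which a source can be described with average distortion $D$. Often one description has to serve several distortions, with a coarse layer sent first and refinements sent later. Such a scheme loses no rate precisely when the optimal reconstructions can be arranged in a Markov chain (Koshelev, 1980; Equitz and Cover, 1991).

Recently, Freirich and Weinberger (2026) expressed the RD problem under the mean squared error (MSE) as a stochastic control problem. For each Lagrange multiplier $\epsilon$, a diffusion is steered from the source $X_0$ to a reconstruction $X_1$. Their Thm. 3.2 solves this problem when the source density can be evolved by the Backward Heat Equation (BHE), $\partial_t p_t=-\frac{\epsilon}{2}\Delta p_t$. Rescaling time shows that their solution does more than it was designed for: the intermediate state $X_t$ is optimal for the multiplier $\epsilon t$. A single trajectory thus follows an entire arc of the RD curve.

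The BHE can be solved only if the source is the sum of a Gaussian and an independent variable, which is the classical condition for tightness of Shannon's lower bound. Bounded sources never have this form, and Gaussian mixtures have it only up to a critical variance. Outside this regime, the numerical method of Freirich and Weinberger runs a different process for each $\epsilon$. One may ask whether richer dynamics, such as state-dependent noise or jumps, would again allow one process to visit many points of the RD curve, and if so, how many.

**In this paper**, we answer this question to first order for bounded scalar sources with infinite support. The answer has an arithmetic origin. After rescaling, every optimal refinement replaces the reconstruction alphabet $S$ by a sumset $S+T$, where $T$ is the node set of a quadrature rule for a Gaussian law. Classical facts about quadrature show that the alphabet nearly doubles at each step. We prove that in the long run it must *triple*, and that tripling is achievable.

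**Our contributions:**

1. We prove a **lower bound on the alphabet size**. For a finite-variance scalar source whose support has an accumulation point, the finest of $n$ exactly optimal layers takes at least $3^{n-8}$ values.

2. We deduce that such a source in $[-A,A]$ has **at most $\log_3(A^2/D)+12$ optimal layers** down to distortion $D$. We also obtain a logarithmic bound for Gaussian mixtures with a common variance and bounded means, beyond their BHE regime.

3. We give an **explicit construction**, with one source for each number of layers, that matches the bound for bounded sources up to an additive $O(\log\log(A^2/D))$.

4. We show by examples that the number of layers can be arbitrarily large if finite supports, or unbounded mixture means, are allowed.

## 2 Preliminaries

### 2.1 Theoretical background

**Rate–distortion theory.** Let $X\sim\mathbb P_0$ be a real random variable with finite variance. The distortion of a reconstruction $Y$ is $D(X,Y)\triangleq\frac12\mathbb E(X-Y)^2$, and $R(D)$ is the least mutual information $\mathcal I(X;Y)$ subject to $D(X,Y)\le D$. We call $Y$ *$\epsilon$-optimal* if it minimizes $D(X,Y)+\epsilon\,\mathcal I(X;Y)$, and we refer to $\epsilon>0$ as its *level*. Logarithms are natural unless a base is shown.

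For a measure $\nu$ on $\mathbb R$, write $\hat\nu(z)\triangleq\int e^{zx}\nu(\mathrm dx)$. Given $Y$ and $\epsilon$, define

$$\Theta\triangleq Y/\epsilon,\qquad m(\mathrm d\theta)\triangleq e^{-\epsilon\theta^2/2}\Pr(\Theta\in\mathrm d\theta),\qquad \lambda(\mathrm dx)\triangleq\frac{\mathbb P_0(\mathrm dx)}{\hat m(x)},\qquad S\triangleq\operatorname{supp}m. \tag{1}$$

The function $\hat m$ is entire, and $0<\hat m(x)\le e^{x^2/(2\epsilon)}$ on $\mathbb R$. In these variables, the optimality conditions of Csiszár (1974) (see also Kostina and Tuncel, 2019, Thm. 4) state that $Y$ is $\epsilon$-optimal if and only if

$$(X,\Theta)\sim e^{\theta x}\lambda(\mathrm dx)\,m(\mathrm d\theta)\qquad\text{and}\qquad\hat\lambda(\theta)\le e^{\epsilon\theta^2/2}\ \text{ for all }\theta\in\mathbb R. \tag{2, OPT}$$

Computing the marginal of $\Theta$ shows that the inequality is an equality on $S$. Hence $(\log\hat\lambda)'(\theta)=\epsilon\theta$ and $(\log\hat\lambda)''(\theta)\le\epsilon$ on $S$. These derivatives are the conditional mean and variance of $X$, so

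$$\mathbb E[X\mid Y]=Y,\qquad 2D(X,Y)\le\epsilon. \tag{3}$$

**Sumsets.** For finite nonempty $S,T\subset\mathbb R$, the sumset $S+T=\{s+t:s\in S,\ t\in T\}$ has at least $|S|+|T|-1$ elements. Throughout, *progression* means arithmetic progression. We use the following part of the $3k-4$ theorem, which originates with Freiman (Bardaji and Grynkiewicz, 2010; Grynkiewicz, 2013, Thm. 7.1).

**Theorem 2.1.** *If $|T|\ge|S|$ and $|S+T|\le|T|+2|S|-4$, then $S+T$ contains a progression of length $|S|+|T|-1$.*

The theorem is published for sets of integers. To apply it to real sets, note that $S\cup T$ generates a finitely generated free abelian group. This group has a homomorphism to $\mathbb Z$ that is injective on the finite set $(S+T)+(S+T)$. The homomorphism preserves the three cardinalities, and a progression in the image of $S+T$ lifts to a progression in $S+T$.

**Exponential sums.** Real zeros are always counted with multiplicity. By Rolle's theorem, applying $\frac{\mathrm d}{\mathrm d\theta}-\alpha$ to a real analytic function lowers its number of zeros by at most one. In particular, a nonzero real linear combination of $N$ distinct real exponentials $e^{\alpha\theta}$ has at most $N-1$ real zeros.

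### 2.2 Related work

**Successive refinement.** The Markov criterion of Koshelev (1980) and Equitz and Cover (1991) was extended to the full rate region by Rimoldi (1994), and to general alphabets by Effros (1999). Kostina and Tuncel (2019) gave parametric optimality conditions for two layers. The ratio of normalizing functions in our Eq. (12) appears in their Eq. (37). Tuncel and Rose (2003) studied additive refinement, including the regime in which Shannon's lower bound is tight.

**Failure of refinement.** The closest negative result is due to Chow and Berger (1997), who showed that symmetric Gaussian mixtures can fail to be refinable under the MSE. Lastras and Berger (2001) showed that the loss in a two-layer code need never exceed half a bit. These results exhibit or bound a loss. We bound the number of layers at which there is no loss, uniformly over sources and over the placement of the layers. We know of no earlier bound of this kind.

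**Discrete optimizers and quadrature.** Rose (1994) showed that scalar optimal reconstructions become discrete when Shannon's lower bound is not tight. Our count of their atoms by Jensen's formula follows an idea used for channel capacity by Dytso et al. (2020) and for mixture estimation by Polyanskiy and Wu (2020). Lemma 3.4(a) is a form of the classical minimality of Gaussian quadrature (Karlin and Studden, 1966). Together with Lemma 3.3, these tools give a bound with base $2$. The sharp base requires Lemma 3.4(b). Its proof, a dimension count followed by a zero estimate, follows a pattern familiar from transcendence theory.

## 3 Optimal layers beyond the backward heat equation

### 3.1 Problem statement

An *optimal $n$-layer description* of $X$ is a tuple $(Y_1,\dots,Y_n)$, with distortions $D_j\triangleq D(X,Y_j)$, such that

$$\begin{cases}X - Y_n - \dots - Y_1\ \text{ is a Markov chain},\\ \mathcal I(X;Y_j)=R(D_j)\ \text{ for } j=1,\dots,n,\\ \tfrac12\operatorname{Var}X>D_1>\dots>D_n>0.\end{cases} \tag{4, LAY}$$

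The function $R$ is convex, is positive at each $D_j$, and vanishes at $\frac12\operatorname{Var}X$. It therefore has a supporting line of slope $-1/\epsilon_j<0$ at $D_j$. Thus $Y_j$ is $\epsilon_j$-optimal, where $\epsilon_1\ge\dots\ge\epsilon_n$. We write $\Theta_j,m_j,\lambda_j,S_j$ for the objects in Eq. (1).

**Assumption A:** The support of $\mathbb P_0$ has an accumulation point in $\mathbb R$.

This holds for every source with a density, and for every bounded source that takes infinitely many values.

**Theorem 3.1.** *Under **A**, the finest layer $Y_n$ of an optimal $n$-layer description takes at least $3^{n-8}$ values, possibly infinitely many.*

When the tails of the source limit the size of the alphabet, this bounds the number of layers.

**Theorem 3.2.** *Suppose that $X$ satisfies **A** and has an optimal $n$-layer description.*

*(i) If $|X|\le A$, then*

$$\boxed{\,n\le\log_3\frac{A^2}{D_n}+12.\,} \tag{5}$$

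*(ii) Let $X=U+\sigma Z$, where $|U|\le A$, $\sigma>0$, and $Z\sim\mathcal N(0,1)$ is independent of $U$. If $\epsilon_n\ge\sigma^2+\delta$ for some $\delta>0$, then*

$$n\le\log_3\left[\Big(1+\frac{\sigma^2}{\delta}\Big)\Big(1+\frac{A^2}{\delta}\Big)\right]+13. \tag{6}$$

The proofs are given in App. A.

To relate these results to stochastic control, let $(X_t)$ be any Markov process with $X_0=X$. Suppose that the pairs $(X_0,X_t)$ attain $n$ distinct points of the RD curve with positive rate and distortion. By data processing, the distortions increase with time, so the corresponding states satisfy Eq. (4, LAY). Thm. 3.2 therefore applies whatever the drift, diffusion coefficient or jumps of the process.

### 3.2 Connection to sumsets: why the alphabet triples

The first step is to turn the Markov condition into an interpolation condition.

**Lemma 3.3.** *Under **A**, consider an optimal description with $S_n$ finite. Fix $j<n$, and put $a=\epsilon_{j+1}$ and $\tau=\epsilon_j-\epsilon_{j+1}$. Then $\tau>0$, and there are a finite set $T_j$ and coefficients $c_t>0$ such that $S_{j+1}=S_j+T_j$ and the functions*

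$$F(\theta)\triangleq\sum_{t\in T_j}c_te^{at\theta},\qquad G(\theta)\triangleq e^{\tau\theta^2/2} \tag{7}$$

*satisfy $F=G$ and $F'=G'$ at every point of $S_j$.*

These are $2|S_j|$ equations. Each point of $T_j$ offers two parameters, its position and its weight, so one expects that $|S_j|$ points are needed. However, the sumset can be small only if the positions lie on a lattice. Then only the weights are free, and twice as many points should be needed. A parameter count does not exclude exceptional solutions. Part (b) of the next lemma is the rigorous substitute that we use.

**Lemma 3.4.** *In the setting of Lemma 3.3:*

*(a) $|T_j|\ge|S_j|$.*

*(b) Let $B\subseteq S_j$ and $\Delta>0$, and let $M$ be a positive integer with $M^2\ge2|B|$. Put $J=\{0,\Delta,\dots,(M-1)\Delta\}$ and $B^\circ=\{\theta:\theta+J\subseteq B\}$. Then*

$$|T_j+J|\ge2|B^\circ|. \tag{8}$$

The proof of Thm. 3.1 combines this lemma with Thm. 2.1. A step that fails to triple the alphabet creates a long progression. Once a long progression is present, Eq. (8) forces the following steps to triple on average.

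### 3.3 Special cases

**Gaussian-mixture source.** Consider a finite mixture with common variance $\sigma^2$. The diffusion of Freirich and Weinberger (2026, § 3.3) is optimal at every level in $(0,\sigma^2)$. By Eq. (6), any Markov process started from this source is optimal, with positive rate, at no more than $2\log_3(1/\delta)+O(1)$ levels in $[\sigma^2+\delta,\infty)$ as $\delta\to0$. In particular, no choice of dynamics continues their trajectory along a further arc of the RD curve.

**Two-point source.** Assumption **A** cannot be dropped. Let $X$ be uniform on $\{\pm1\}$. For $\kappa>0$ and $\epsilon=\tanh(\kappa)/\kappa$, the function $\log\cosh\theta-\epsilon\theta^2/2$ is maximized at $\pm\kappa$. By Eq. (2, OPT), the binary symmetric channel with crossover probability $(1-\tanh\kappa)/2$ and outputs $\pm\tanh\kappa$ is $\epsilon$-optimal. These channels can be cascaded, which gives arbitrarily many layers in any interval of distortions.

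**Mixtures with unbounded means.** The bound on $U$ in Thm. 3.2(ii) cannot be replaced by a variance bound, or even by a sub-Gaussian bound.

**Proposition 3.5.** *Let $\epsilon_0>\epsilon_1>\dots>\epsilon_n>\sigma^2>0$ be rational. There is a lattice-valued $U$, independent of $Z\sim\mathcal N(0,1)$, such that $X=U+\sigma Z$ satisfies $\mathbb Ee^{\theta X}\le e^{\epsilon_0\theta^2/2}$ for all $\theta$ and has an optimal $n$-layer description with levels $\epsilon_1,\dots,\epsilon_n$.*

## 4 Construction of bounded sources with many optimal layers

We now reverse Lemma 3.3. We choose the quadrature rules first, and then build the source from them. A Gaussian sampled on a suitable lattice satisfies the required identities, but it has unbounded support. The next lemma removes its tails while keeping the identities exact.

**Lemma 4.1.** *Let $\tau>0$, let $L\ge0$ be an integer, and put*

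$$\beta(\tau,L)\triangleq\tau(L+1)+2\log(16L+8).$$

*Let $\ell$ be either Lebesgue measure or counting measure on $\frac\tau2\mathbb Z$. Let $\gamma$ be the probability measure proportional to $e^{-\xi^2/(2\tau)}\ell(\mathrm d\xi)$. There is a measure $\rho=\mathrm{Trunc}(\tau,L,\ell)$ that vanishes outside $(-\beta,\beta)$, satisfies $\frac15\gamma\le\rho\le2\gamma$ on this interval, and obeys*

$$\hat\rho(\theta)\le e^{\tau\theta^2/2}\ \text{ for all }\theta\in\mathbb R,\quad\text{with equality for }\theta\in\{-L,\dots,L\}. \tag{9}$$

The measure is given explicitly in App. A.5. Alg. 1 assembles the source.

---

**Algorithm 1** A bounded source with $n$ optimal layers

---

1: **Input:** $n\ge1$. Set $L_0\leftarrow0$.

2: **for** $j=0,\dots,n-1$ **do**

3: $\quad a\leftarrow3^{-j-1}$ and $\rho_j\leftarrow\mathrm{Trunc}(2a,L_j,\text{counting measure on }a\mathbb Z)$.

4: $\quad T_j\leftarrow\{t\in\mathbb Z:|at|<\beta(2a,L_j)\}$ and $w_j(\{t\})\leftarrow e^{-at^2/2}\rho_j(\{at\})$ for $t\in T_j$.

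5: $\quad L_{j+1}\leftarrow L_j+\max T_j$.

6: **end for**

7: $\rho_n\leftarrow\mathrm{Trunc}(3^{-n},L_n,\text{Lebesgue measure})$ and $A\leftarrow\beta(3^{-n},L_n)$.

8: **Output:** $\mathbb P_0(\mathrm dx)=\hat w_0(x)\cdots\hat w_{n-1}(x)\,\rho_n(\mathrm dx)$.

---

**Theorem 4.2.** *The output of Alg. 1 is a probability law on $(-A,A)$ whose density there is bounded above and away from zero. It has an optimal $n$-layer description with levels $\epsilon_j=3^{-j}$. The finest layer takes at most $8(n+1)^23^n$ values, and*

$$A^2/D_n\le245\,(n+2)^4\,3^n. \tag{10}$$

Let $n^\star(s)$ be the largest $n$ for which some source with a density on an interval $[-A,A]$ has an optimal $n$-layer description with $A^2/D_n\le s$. Set $n^\star(s)=0$ if there is none.

**Corollary 4.3.** *For every $s\ge3$,*

$$\log_3s-4\log_3\log_3s-7\ \le\ n^\star(s)\ \le\ \log_3s+12. \tag{11}$$

The upper bound is Eq. (5). For the lower bound, apply Eq. (10) with $n=\lfloor\log_3s-4\log_3\log_3s-6\rfloor$ when this integer is positive. Otherwise the bound is trivial.

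## 5 Conclusion

We asked how many points of the quadratic RD curve one Markov process can attain when the BHE has no solution. For bounded scalar sources with infinite support, the largest possible number is $\log_3(A^2/D)+O(\log\log(A^2/D))$. The result concerns exact optimality, and it does not quantify the rate lost by descriptions with more layers. Our extremal sources depend on the number of layers, and we do not know whether one fixed bounded source can attain the same growth. The second-order term in Eq. (11) and the case of vector sources also remain open.

## A Proofs

### A.1 Proof of Lemma 3.3

Write $b=\epsilon_j$, so that $a\le b$. By downward induction on $j$, we may assume that $S_{j+1}$ is finite. Under **A**, two real analytic functions on $\mathbb R$ that agree $\mathbb P_0$-almost everywhere agree everywhere.

Suppose first that $a=b$. By Eq. (2, OPT),

$$\int\frac{\hat m_{j+1}}{\hat m_j}\,\mathrm d\mathbb P_0=\int\hat\lambda_j\,\mathrm dm_{j+1}\le1,$$

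and the same holds with the indices exchanged. Since $r+1/r\ge2$ for $r>0$, with equality only at $r=1$, we get $\hat m_j=\hat m_{j+1}$. Then $(X,Y_j)$ and $(X,Y_{j+1})$ have the same law, which contradicts $D_j>D_{j+1}$. Hence $\tau>0$.

Let $K(\theta,\cdot)$ be the conditional law of $\Theta_{j+1}$ given $\Theta_j=\theta$. By Eq. (2, OPT), the conditional law of $X$ given $\Theta_j=\theta$ has density $e^{\theta x-b\theta^2/2}/\hat m_j(x)$ with respect to $\mathbb P_0$, and similarly for $\Theta_{j+1}$. The Markov property therefore gives, for almost every $\theta$,

$$\frac{\hat m_{j+1}(x)}{\hat m_j(x)}=\int e^{(\theta'-\theta)x}\,e^{b\theta^2/2-a\theta'^2/2}\,K(\theta,\mathrm d\theta') \tag{12}$$

for $\mathbb P_0$-almost every $x$. Both sides are real analytic, so Eq. (12) holds for every real $x$.

The right side is the Laplace transform of the positive measure

$$w(\mathrm dt)=e^{b\theta^2/2-a(\theta+t)^2/2}K(\theta,\theta+\mathrm dt).$$

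By uniqueness of Laplace transforms, $w$ does not depend on $\theta$, and $m_{j+1}=m_j*w$. Consequently $S_j$ and $T_j\triangleq\operatorname{supp}w$ are finite, and $S_{j+1}=S_j+T_j$.

Every $\theta\in S_j$ is now an atom. With $c_t=e^{at^2/2}w(\{t\})$, we have

$$K(\theta,\{\theta+t\})=c_te^{at\theta}/G(\theta),\qquad\theta\in S_j,\ t\in T_j.$$

Summing over $t$ gives $F(\theta)=G(\theta)$. Next, Eq. (3) and the Markov property give $\mathbb E[Y_{j+1}\mid Y_j]=\mathbb E[X\mid Y_j]=Y_j$. This reads $a\theta+F'(\theta)/G(\theta)=b\theta$, that is, $F'(\theta)=G'(\theta)$. $\square$

### A.2 Proof of Lemma 3.4

**(a)** Apply $\prod_{t\in T_j}(\frac{\mathrm d}{\mathrm d\theta}-at)$ to $G-F$. The operator annihilates $F$. Since $\tau>0$, it maps $G$ to $G$ times a polynomial of degree exactly $|T_j|$. By Rolle's theorem, $G-F$ has at most $2|T_j|$ real zeros. By Lemma 3.3, it has at least $2|S_j|$.

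**(b)** Let $N=|T_j+J|$, and suppose that $N<2|B^\circ|$. Then $N<M^2$. For integers $0\le i,l<M$, define

$$F_{i,l}(\theta)\triangleq e^{-\tau l^2\Delta^2/2}\,e^{ai\Delta\theta}\,F(\theta+l\Delta),\qquad\alpha_{i,l}\triangleq(ai+\tau l)\Delta.$$

The exponents that occur in $F_{i,l}$ are exactly those in $a(T_j+i\Delta)$. All these functions thus lie in the $N$-dimensional space

$$\mathcal V=\operatorname{span}\{e^{at\theta}:t\in T_j+J\}.$$

If $\theta\in B^\circ$, then $\theta+l\Delta\in S_j$. Moreover, $G(\theta+l\Delta)=e^{\tau l^2\Delta^2/2}e^{\tau l\Delta\theta}G(\theta)$ identically. By Lemma 3.3,

$$F_{i,l}(\theta)-e^{\alpha_{i,l}\theta}G(\theta)\quad\text{has a zero of order at least two at each point of }B^\circ. \tag{13}$$

*Case 1: the $M^2$ numbers $\alpha_{i,l}$ are distinct.* Choose $N+1$ index pairs. The corresponding functions satisfy a nontrivial relation $\sum\kappa_{i,l}F_{i,l}=0$. By Eq. (13), the nonzero exponential sum $\sum\kappa_{i,l}e^{\alpha_{i,l}\theta}$ has at least $2|B^\circ|\ge N+1$ real zeros. It has at most $N+1$ terms, which is a contradiction.

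*Case 2: $\alpha_{i,l}=\alpha_{i',l'}$ for two different pairs.* Since $\tau>0$, we have $i\ne i'$. The functions $F_{i,l}$ and $F_{i',l'}$ then have different largest exponents, so their difference is a nonzero element of $\mathcal V$. By Eq. (13), this difference has at least $2|B^\circ|>N$ real zeros, which is again a contradiction. $\square$

### A.3 Proof of Thm. 3.1

We may assume that $S_n$ is finite. Let $k_j=|S_j|$, and let $p_j$ be the length of the longest progression in $S_j$. Since $D_1<\frac12\operatorname{Var}X$, we have $k_1\ge2$. Lemmas 3.3 and 3.4(a) give $k_{j+1}\ge2k_j-1$, and hence

$$k_j\ge2^{j-1}+1. \tag{14}$$

This proves the theorem for $n<15$. Assume from now on that $n\ge15$.

**Claim 1.** *If $k_j\ge K+2$ with $K>0$, then either $k_n\ge3^{n-j}K$, or $p_{j'}\ge\frac23\,3^{j'-j}K$ for some $j<j'\le n$.*

As long as $k_{i+1}\ge3k_i-3$, the quantity $k_i-2$ at least triples at each step. If this holds for all $j\le i<n$, we obtain the first alternative. Otherwise, let $i\ge j$ be the first index with $k_{i+1}\le3k_i-4$. Since $|T_i|\ge k_i$, Thm. 2.1 applies to $S_i+T_i$. It gives $p_{i+1}\ge2k_i-1\ge2\cdot3^{i-j}K$.

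**Claim 2.** *Let $i<n$, and let $B\subseteq S_i$ be a union of at most $r$ progressions with the same difference. Suppose that $v\triangleq|B|-r\sqrt{2|B|}>0$. Then either $p_{i+1}\ge3v-1$, or $|B+T_i|\ge4v-3$.*

Apply Lemma 3.4(b) with $\Delta$ the common difference and $M=\lceil\sqrt{2|B|}\,\rceil$. In passing from $B$ to $B^\circ$, each progression loses at most its last $M-1$ points. Thus $|B^\circ|\ge v$, and $|T_i+J|\ge2|B^\circ|$. Also,

$$B^\circ+(T_i+J)\subseteq B+T_i\subseteq S_{i+1}.$$

By Thm. 2.1, the sumset on the left either has at least $|T_i+J|+2|B^\circ|-3\ge4v-3$ elements, or contains a progression of length $|T_i+J|+|B^\circ|-1\ge3v-1$.

**A potential function.** Let $\phi(p)=p-5\sqrt p$, which is increasing for $p\ge7$. For $p\ge10^4$ and $s\ge0$,

$$\phi(3^sp)\ge3^s\phi(p),\qquad\phi\big(3p-3\sqrt{2p}-1\big)\ge3\phi(p). \tag{15}$$

The second inequality follows from $3\sqrt2+1+5\sqrt3<15$. Call an index $j\in\{15,\dots,n\}$ *good* if $\phi(p_j)\ge10^4\cdot3^{j-15}$.

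By Eq. (14), Claim 1 applies at $j=15$ with $K=16383$. Its first alternative proves the theorem. Its second gives $p_{j'}\ge10922\cdot3^{j'-15}$, and then $j'$ is good because $\phi(10922)>10^4$. We may therefore let $j$ be the *last* good index. Put $p=p_j$, so that $p\ge10^4\cdot3^{j-15}$.

If $n\le j+1$, then $k_n\ge p\ge10^4\cdot3^{n-16}\ge3^{n-8}$, as required. Assume that $n\ge j+2$.

**The first step after $j$.** Apply Claim 2 with $r=1$ to a progression $B\subseteq S_j$ of length $p$ and difference $\Delta$. By Eq. (15), the first alternative would make $j+1$ good. Hence

$$|B+T_j|\ge4p-4\sqrt{2p}-3\ge3.9\,p.$$

Partition $B+T_j$ into maximal progressions of difference $\Delta$. Each contains a translate of $B$, so each has length at least $p$. Let $B'$ be the union of four of them, or of all of them if there are fewer than four. Then $B'\subseteq S_{j+1}$ and $|B'|\ge3.9\,p$.

**The second step.** Apply Claim 2 to $B'$ with $r=4$. Here

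$$v\ge3.9\,p\,\big(1-4\sqrt{2/39000}\big)\ge3.7\,p.$$

The first alternative would give $p_{j+2}\ge9p$, and would make $j+2$ good. Hence $k_{j+2}\ge14.8\,p-3\ge14p+2$.

**The remaining steps.** Apply Claim 1 at $j+2$ with $K=14p$. Its second alternative would give

$$p_{j'}\ge\tfrac{28}{27}\,3^{j'-j}p$$

for some $j'>j$, and would make $j'$ good. Hence $k_n\ge14p\cdot3^{n-j-2}\ge10^4\cdot3^{n-15}\ge3^{n-8}$. $\square$

### A.4 Proof of Thm. 3.2

We treat both parts together by allowing $\sigma=0$.

**Lemma A.1.** *Let $X=U+\sigma Z$ as in Thm. 3.2(ii), with $\sigma\ge0$. Let $Y$ be $\epsilon$-optimal, where $\delta\triangleq\epsilon-\sigma^2>0$. Then*

$$|S|\le94\,\epsilon\max(A^2,\delta)/\delta^2. \tag{16}$$

*Proof.* By increasing $A$, we may assume that $A^2\ge\delta$. Let $\mathbb E_\theta$ denote expectation under the law proportional to $e^{\theta x}\lambda(\mathrm dx)$, so that $(\log\hat\lambda)'(\theta)=\mathbb E_\theta X$. We first show that

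$$\mathbb E_\theta X-\mathbb E_{\theta'}X\le\sigma^2(\theta-\theta')+2A\qquad\text{for }\theta\ge\theta'. \tag{17}$$

For $\sigma=0$ this is immediate. For $\sigma>0$, the source density has the form $e^{-x^2/(2\sigma^2)+\psi(x)}$ with $|\psi'|\le A/\sigma^2$. The function $\log\hat m$ is convex, and lies between an affine function and $x^2/(2\epsilon)$. Its derivative is thus nondecreasing and grows at most linearly, and the tilted densities have Gaussian decay. Integration by parts gives

$$\mathbb E_\theta X=\sigma^2\theta+\sigma^2\,\mathbb E_\theta\psi'(X)-\sigma^2\,\mathbb E_\theta(\log\hat m)'(X).$$

The last expectation is nondecreasing in $\theta$, because its derivative is the covariance of two nondecreasing functions of $X$. This proves Eq. (17).

Put $\omega=2A/\delta$. Since $\mathbb E_\theta X=\epsilon\theta$ on $S$, Eq. (17) shows that $S$ has diameter at most $\omega$. Fix $\theta_0\in S$, and consider the entire function

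$$c(z)\triangleq\hat\lambda(\theta_0+z)\,e^{-\epsilon(\theta_0+z)^2/2}.$$

By Eq. (2, OPT), $|c(z)|\le e^{\epsilon(\operatorname{Im}z)^2/2}$. Moreover, $1-c$ has a zero of order at least two at each point of $S-\theta_0\subseteq[-\omega,\omega]$. For $t\ge0$, Eq. (17) gives $(\log c)'(t)\le2A-\delta t$. Hence $\log c(3\omega)\le-6A^2/\delta\le-6$, and $1-c(3\omega)\ge\frac12$.

Apply Jensen's formula to $1-c$ on the disc of radius $8\omega$ centered at $3\omega$. On this disc, $|1-c|\le2e^{32\epsilon\omega^2}$. The zeros listed above lie within $4\omega$ of the center. Therefore

$$2|S|\log2\le\log4+32\epsilon\omega^2.$$

This gives $|S|\le1+93\,\epsilon A^2/\delta^2$. Since $\epsilon A^2/\delta^2\ge1$, Eq. (16) follows. $\square$

For part (i), take $\sigma=0$ and $\epsilon=\epsilon_n$. We have $2D_n\le\epsilon_n$ by Eq. (3), and $2D_n\le\operatorname{Var}X\le A^2$. Thm. 3.1 and Lemma A.1 give

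$$3^{n-8}\le94\max(A^2/\epsilon_n,1)\le47A^2/D_n,$$

which implies Eq. (5). For part (ii), put $\delta_n=\epsilon_n-\sigma^2\ge\delta$. The same two results give $3^{n-8}\le94(1+\sigma^2/\delta_n)(1+A^2/\delta_n)$, which implies Eq. (6). $\square$

### A.5 Proof of Lemma 4.1

Write $g(\xi)=e^{-\xi^2/(2\tau)}$. For any $h>0$, Poisson summation shows that the periodic function $x\mapsto\sum_{\xi\in h\mathbb Z}g(\xi-x)$ has nonnegative Fourier coefficients. It is therefore maximal on $h\mathbb Z$. Completing the square, we see that the probability measure $\gamma$ proportional to $g$ on $h\mathbb Z$ satisfies

$$\hat\gamma(\theta)\le e^{\tau\theta^2/2},\quad\text{with equality whenever }\tau\theta\in h\mathbb Z. \tag{18}$$

For the continuous Gaussian, equality holds for all $\theta$.

Now set $h=\tau/2$, so that $\gamma$ satisfies Eq. (9) for both choices of $\ell$. Put $k=2L+1$ and $r=e^{h(L+1)-\beta/2}=1/(8k)$. Define

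$$Q(z)\triangleq\prod_{s=-L}^{L}(1-e^{sh}z)^2=\sum_{i=0}^{2k}q_iz^i,\qquad\frac1{Q(z)}=\sum_{l\ge0}H_lz^l.$$

The coefficients satisfy

$$0\le H_l\le\binom{2k+l-1}{l}e^{Lhl},\qquad|q_i|\le\binom{2k}{i}e^{h(i(L+1)-i^2/4)}. \tag{19}$$

The second bound holds because the first $i$ entries of the list $L,L,L-1,L-1,\dots$ sum to $iL-\lfloor(i-1)^2/4\rfloor$. Let

$$v(\xi)\triangleq\mathbf 1\{\xi\ge\beta\}\sum_{l\ge0}H_l\,g(\xi+lh),\qquad f(\xi)\triangleq\sum_{i=0}^{2k}q_i\,v(\xi+ih),$$

and define

$$\rho(\mathrm d\xi)\triangleq\frac{g(\xi)-f(\xi)-f(-\xi)}{\int g\,\mathrm d\ell}\,\ell(\mathrm d\xi). \tag{20}$$

**Support.** For $\xi\ge\beta$ we have $g(\xi+lh)\le e^{-l\beta/2}g(\xi)$. By Eq. (19), the series defining $v$ converges, and

$$0\le v\le(1-r)^{-2k}g\le\tfrac43g.$$

The identity $Q\cdot Q^{-1}=1$ gives $f=g$ on $[\beta,\infty)$. Also, $f=0$ below $\beta-2kh$, and $\beta-2kh>-\beta$. Thus $\rho$ vanishes outside $(-\beta,\beta)$.

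**Positivity.** Let $\xi<\beta$. Only indices $i\ge1$ with $\xi+ih\ge\beta$ contribute to $f(\xi)$. For these indices,

$$\frac{g(\xi+ih)}{g(\xi)}=e^{-i(\xi+ih)/2+hi^2/4}\le e^{-i\beta/2+hi^2/4}.$$

The quadratic term in this exponent cancels the one in Eq. (19). This cancellation is the reason for choosing $\tau=2h$, which corresponds to a ratio of $3$ between levels. We obtain

$$|f(\xi)|\le\tfrac43\big((1+r)^{2k}-1\big)g(\xi)\le\tfrac43\big(e^{1/4}-1\big)g(\xi)\le\tfrac25g(\xi).$$

Hence $\frac15\gamma\le\rho\le\frac95\gamma$ on $(-\beta,\beta)$.

**Laplace transform.** Since $\ell$ is invariant under translation by $h$,

$$\int e^{\theta\xi}f(\xi)\,\ell(\mathrm d\xi)=Q(e^{-\theta h})\int e^{\theta\xi}v(\xi)\,\ell(\mathrm d\xi).$$

The right side is nonnegative for all real $\theta$, and vanishes on $\{-L,\dots,L\}$. By symmetry, the same holds for $f(-\xi)$. Thus $\hat\rho\le\hat\gamma$, with equality on $\{-L,\dots,L\}$, and Eq. (9) follows. $\square$

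### A.6 Proofs of Thm. 4.2 and Prop. 3.5

Both results follow from a converse to Lemma 3.3.

**Lemma A.2.** *Let $\epsilon_0>\dots>\epsilon_n>\epsilon_{n+1}=0$, and put $\tau_j=\epsilon_j-\epsilon_{j+1}$. For $j<n$, let $\rho_j$ be a purely atomic positive measure whose set of atoms is $\epsilon_{j+1}T_j$, where $|T_j|\ge2$. Let $\rho_n$ be a positive measure with a density. Put $S_0=\{0\}$ and $S_{j+1}=S_j+T_j$. Suppose that, for $0\le j\le n$,*

$$\hat\rho_j(\theta)\le e^{\tau_j\theta^2/2}\ \text{ on }\mathbb R,\quad\text{with equality on }S_j. \tag{21}$$

*Define $w_j(\{t\})=e^{-\epsilon_{j+1}t^2/2}\rho_j(\{\epsilon_{j+1}t\})$. Then $\mathbb P_0=\hat w_0\cdots\hat w_{n-1}\rho_n$ is a probability law with $\hat{\mathbb P}_0(\theta)\le e^{\epsilon_0\theta^2/2}$. It has an optimal $n$-layer description with levels $\epsilon_1,\dots,\epsilon_n$, in which $Y_j$ takes values in $\epsilon_jS_j$. The conditional law of $X$ given $Y_n=\epsilon_n\theta$ is $e^{\theta x-\epsilon_n\theta^2/2}\rho_n(\mathrm dx)$.*

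*Proof.* Put $\lambda_n=\rho_n$ and $\lambda_j=\hat w_j\lambda_{j+1}$. We claim that $\hat\lambda_j(\theta)\le e^{\epsilon_j\theta^2/2}$, with equality on $S_j$. For $j=n$ this is Eq. (21). By downward induction,

$$\hat\lambda_j(\theta)=\sum_{t\in T_j}w_j(\{t\})\,\hat\lambda_{j+1}(\theta+t)\le e^{\epsilon_{j+1}\theta^2/2}\hat\rho_j(\theta)\le e^{\epsilon_j\theta^2/2}.$$

Both inequalities are equalities for $\theta\in S_j$, since then $\theta+T_j\subseteq S_{j+1}$. Taking $j=0$ shows that $\mathbb P_0=\lambda_0$ has mass one and satisfies the stated bound.

With $\theta_0=0$, give $(X,\Theta_1,\dots,\Theta_n)$ the joint law

$$e^{\theta_nx}\,\rho_n(\mathrm dx)\prod_{j=0}^{n-1}w_j(\{\theta_{j+1}-\theta_j\}).$$

Its $X$-marginal is $\mathbb P_0$. The product form shows that $X-\Theta_n-\dots-\Theta_1$ is a Markov chain. The law of $(X,\Theta_j)$ is $e^{\theta x}\lambda_j(\mathrm dx)m_j(\mathrm d\theta)$, where $m_j=w_0*\dots*w_{j-1}$ and $m_0$ is the unit mass at zero. By the claim, Eq. (1) and Eq. (2, OPT) hold. Thus $Y_j=\epsilon_j\Theta_j$ is $\epsilon_j$-optimal for $0\le j\le n$, and so attains the RD function at its distortion.

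By Eq. (3) and the Markov property, $D_0=\frac12\operatorname{Var}X$ and

$$D_j-D_{j+1}=\tfrac12\mathbb E(Y_{j+1}-Y_j)^2.$$

This is positive because $|T_j|\ge2$. Finally, $D_n>0$ because $X$ has a density while $Y_n$ takes countably many values. $\square$

*Proof of Thm. 4.2.* Take $\epsilon_j=3^{-j}$ for $0\le j\le n$. In Alg. 1 we have $S_j=\{-L_j,\dots,L_j\}$, and each $T_j$ contains $\{-1,0,1\}$. Lemma 4.1 gives Eq. (21), so Lemma A.2 provides the description. The bounds on the density follow from Lemma 4.1, since each $\hat w_j$ is positive and continuous.

It remains to bound the sizes. Put $u_j=3^{-j}(L_j+1)$ and $\Psi_j(u)=u+2\log(16\cdot3^ju)$. The definition of $\beta$ gives

$$u_0=1,\qquad u_{j+1}\le\Psi_j(u_j),\qquad A\le\Psi_n(u_n).$$

If $0<u\le4(j+1)^2$, then

$$\Psi_j(u)\le4(j+1)^2+2\log64+2j\log3+4\log(j+1)\le4(j+2)^2.$$

By induction, $u_n\le4(n+1)^2$ and $A\le4(n+2)^2$. In particular, $|S_n|\le8(n+1)^23^n$.

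By Lemmas 4.1 and A.2, the conditional density of $X$ given $Y_n$ is at most $2/\sqrt{2\pi\epsilon_n}$. A density bounded by $C$ has variance at least $1/(12C^2)$. Hence $D_n\ge\pi\epsilon_n/48$, and

$$A^2/D_n\le\frac{768}{\pi}(n+2)^43^n\le245\,(n+2)^43^n.\qquad\square$$

*Proof of Prop. 3.5.* We apply Lemma A.2 with $n+1$ layers, the last having level $\epsilon_{n+1}=\sigma^2$. Set $\Delta_0=1$. For $0\le j\le n$, use rationality to choose a positive integer $N_j$ with $N_j\tau_j/\epsilon_{j+1}\in\mathbb Z$, and set $\Delta_{j+1}=\Delta_j/N_j$.

Let $T_j=\Delta_{j+1}\mathbb Z$, and let $\rho_j$ be the probability measure proportional to $e^{-\xi^2/(2\tau_j)}$ on $\epsilon_{j+1}T_j$. Then $S_j\subseteq\Delta_j\mathbb Z$ and $\tau_j\Delta_j\in\epsilon_{j+1}T_j$, so Eq. (18) gives Eq. (21).

Finally, take $\rho_{n+1}=\mathcal N(0,\sigma^2)$. By Lemma A.2, the conditional law of $X$ given $Y_{n+1}$ is $\mathcal N(Y_{n+1},\sigma^2)$. Setting $U=Y_{n+1}$ and keeping the first $n$ layers completes the proof. $\square$
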